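# Feasibility sequences by sorting: a short proof of the Adler–Hoffman–Shamir theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adler, Hoffman and Shamir proved that the arcs of a bipartite graph have one order along which the greedy algorithm finds a feasible solution to every feasible uncapacitated transportation problem on that graph if and only if the graph is chordal bipartite. We give a short, self-contained proof. Each arc receives an explicit weight, determined by the components left when the neighbors of its ends are deleted. In a chordal bipartite graph this weight is strictly convex along induced paths, and so sorting the arcs by weight gives the required order.

From this we derive the lexicographic form of the theorem, the $\Gamma$-free characterization of totally balanced matrices, and the extension to uncapacitated flows in directed graphs. The known running time bounds are neither reproved nor improved.

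*Keywords.* Transportation problem, greedy algorithms, Monge sequences, chordal bipartite graphs, totally balanced matrices.

## 1. Introduction

Suppose that goods are to be moved from sources to destinations, and that only certain source-destination pairs may be used. The greedy algorithm visits these pairs once, in a fixed order, and ships as much as it can at each of them. A poor order may leave some supply stranded although a complete shipping plan exists. An order for which this never happens, whatever the supplies and demands, is called a *feasibility sequence*.

Adler, Hoffman and Shamir [1, Theorem 5.2 and Corollaries 5.3, 5.4] showed that a bipartite graph has a feasibility sequence exactly when it has no chordless cycle of length six or more, and that the sequence can then be taken lexicographic. Their proof rests on two earlier results. One is the description of greedy orders by the Monge condition, due to Hoffman [12] and, with forbidden arcs, to Shamir and Dietrich [16]. The other, which carries the difficulty, is that every totally balanced matrix can be permuted into $\Gamma$-free form [3, 10, 13, 14].

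The second result has been proved in several ways. The shortest proof we know uses doubly lexical orderings [13, 14]. It shows that such an ordering exists, and then grows a copy of $\Gamma$ into two interlocking sequences of rows and columns, controlling their common entries by induction until a cycle closes. Another route is the nest point theorem of Brouwer and Kolen [8]. Brault-Baron [7] shortened its proof by strengthening the induction hypothesis and first proving a companion theorem for $\alpha$-acyclic hypergraphs.

One may also work with arcs. Golumbic and Goss [11] proved that a chordal bipartite graph with at least one arc has a *bisimplicial* arc, that is, one which is not the middle of an induced path of three arcs. It is well known that such arcs can be deleted one after another; see also [2] for elimination procedures in transportation networks. More general existence theorems are proved in [4, 6, 9], again by strengthened inductions.

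Our argument is closest to this last group. Enlarging a connected part of a non-neighborhood is a familiar device in proofs of Dirac's theorem on simplicial vertices and its relatives [5, 6, 9], and we borrow it. What we have not found in the literature is a weight which turns this device into one inequality and orders all the arcs at once. With it, the feasibility sequence is given by a formula. The construction needs no induction and no ordering of the vertices, and the only cycle it uses comes from a single shortest path.

The paper contains the following:

- In Section 3 we recall, with proof, that the feasibility sequences are the Monge sequences of the skeleton matrix.
- In Section 4 we prove the inequality (Lemma 4.1), from which the characterization follows at once (Theorem 4.2). A short induction then gives the lexicographic form. The $\Gamma$-free theorem is thus a consequence of the proof rather than an ingredient.
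- In Section 5 we deduce the characterization for uncapacitated flows in directed graphs, where sources and destinations are not fixed in advance.

None of the results cited above is used in the proofs.

## 2. Preliminaries

Let $G=(V_1,V_2,E)$ be a finite bipartite graph with *sources* $V_1$, *destinations* $V_2$ and *arcs* $E\subseteq V_1\times V_2$. Paths, cycles and components of $G$ are undirected, and $N(v)$ is the set of neighbors of $v$. A *hole* is a chordless cycle of length at least six, and $G$ is *chordal bipartite* if it has no hole.

The *adjacency matrix* of $G$ has a one in position $(i,j)$ if $(i,j)\in E$, and a zero otherwise. A $(0,1)$ matrix is *totally balanced* if it has no square submatrix of order at least three with distinct rows and with exactly two ones in every row and column. Such a submatrix describes an induced union of disjoint cycles, none of length four. Hence $G$ is chordal bipartite if and only if its adjacency matrix is totally balanced. A matrix is *$\Gamma$-free* if $\Gamma=\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$ does not occur in it as a submatrix, with rows and columns in their given order.

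Nonnegative supplies $a$ and demands $b$ are *feasible* if the system

$$
\sum_{j\in N(i)}x_{ij}=a_i\quad(i\in V_1),\qquad \sum_{i\in N(j)}x_{ij}=b_j\quad(j\in V_2),\qquad x\ge 0
$$

has a solution. Given a permutation $S$ of $E$, the algorithm GREEDY($S$) scans the arcs in that order. At $(i,j)$ it ships $\min\{a_i,b_j\}$ and subtracts this amount from $a_i$ and $b_j$. The current values of $a$ and $b$ define the *residual problem* on $G$. We call $S$ a *feasibility sequence* if the algorithm reduces every feasible pair $a,b$ to zero. We call $S$ *lexicographic* if, for some numbering of the sources and the destinations, an arc $(i,j)$ precedes any other arc $(k,l)$ with $i\le k$ and $j\le l$.

The *skeleton matrix* of $G$ has cost $1$ on the arcs and cost $\infty$ elsewhere. For these costs the Monge condition of [1] reads:

> **(M)** If $(i,j)$ precedes both $(i,l)$ and $(k,j)$ in $S$, then $(k,l)\in E$.

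A permutation satisfying (M) will be called a *Monge sequence*. Its restriction to an induced subgraph is again a Monge sequence.

## 3. Feasibility sequences

We begin by removing the supplies and demands from the problem. The statement is [1, Theorem 3.1], and the proof is the usual exchange argument [12, 16].

**Proposition 3.1.** *A permutation $S$ of $E$ is a feasibility sequence if and only if it is a Monge sequence.*

**Proof.** Suppose that (M) fails for $i,j,k,l$. Put unit supplies at $i,k$, unit demands at $j,l$, and zero elsewhere. The arcs $(i,l)$ and $(k,j)$ give a solution, but GREEDY($S$) ships one unit on $(i,j)$ and strands the supply at $k$.

Now assume (M), and start with feasible $a,b$. We show that the residual problem stays feasible. Every scanned arc has an exhausted end, so it carries no flow in any solution of the residual problem. Let $(i,j)$ be the next arc, and take a solution $x$ of the residual problem with $x_{ij}$ maximum.

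If $x_{ij}<\min\{a_i,b_j\}$, then $x_{il}>0$ and $x_{kj}>0$ for some $l\ne j$ and $k\ne i$. These two arcs are unscanned, so $(k,l)\in E$ by (M). Moving a small amount from $(i,l),(k,j)$ to $(i,j),(k,l)$ increases $x_{ij}$, a contradiction. Thus $x_{ij}=\min\{a_i,b_j\}$, and setting this entry to zero solves the next residual problem.

At the end, the residual problem is feasible and no arc can carry flow. Hence $a=0$ and $b=0$. □

## 4. Graph theoretic connections

For an arc $(i,j)$, let $G_{ij}$ be the graph obtained from $G$ by deleting $N(i)\cup N(j)$, a set which includes $i$ and $j$. For a vertex $r$ of $G$, let $c_r(i,j)$ be the number of vertices in the component of $G_{ij}$ containing $r$, with $c_r(i,j)=0$ if $r$ has been deleted. The *weight* of the arc is

$$
w(i,j)=\sum_{r\in V_1\cup V_2}2^{\,c_r(i,j)}.
$$

**Lemma 4.1.** *Let $G$ be chordal bipartite. If $(k,j)$, $(i,j)$ and $(i,l)$ are arcs and $(k,l)$ is not, then*

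$$
w(k,j)+w(i,l)>2\,w(i,j).
$$

**Proof.** Fix a vertex $r$, and let $C$ be the vertex set of its component in $G_{ij}$, or $C=\emptyset$ if $r$ has been deleted. We claim that

$$
2^{\,c_r(k,j)}+2^{\,c_r(i,l)}\ \ge\ 2\cdot 2^{|C|}. \tag{1}
$$

The set $C$ contains no neighbor of $i$ or $j$. It cannot contain both a neighbor of $k$ and a neighbor of $l$, since a shortest path from $l$ to $k$ with interior in $C$ would then close the induced path $k,j,i,l$ into a hole. By the symmetry between sources and destinations, assume that $C$ contains no neighbor of $l$. Then $C\cup\{k\}$ lies in $G_{il}$.

If $C$ contains a neighbor of $k$, then $C\cup\{k\}$ is connected, so $c_r(i,l)\ge |C|+1$. If not, then $C$ also lies in $G_{kj}$, so both exponents on the left of (1) are at least $|C|$. In either case (1) holds.

For $r=k$ the inequality is strict, because $k$ is deleted in $G_{ij}$ but not in $G_{il}$. Summing over $r$ proves the lemma. □

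The characterization of Adler, Hoffman and Shamir follows, together with an explicit sequence.

**Theorem 4.2.** *For a bipartite graph $G$, the following are equivalent:*

(a) *$G$ has a feasibility sequence.*

(b) *The skeleton matrix of $G$ has a Monge sequence.*

(c) *$G$ is chordal bipartite, that is, its adjacency matrix is totally balanced.*

*When these conditions hold, every listing of the arcs by nonincreasing weight is a feasibility sequence.*

**Proof.** Conditions (a) and (b) are equivalent by Proposition 3.1. If $G$ has a hole, then in any permutation the first arc of the hole violates (M), together with the two arcs next to it on the hole. So (b) implies (c).

Assume (c), and list the arcs by nonincreasing weight. If $(i,j)$ precedes $(i,l)$ and $(k,j)$, then $w(k,j)+w(i,l)\le 2w(i,j)$, so $(k,l)\in E$ by Lemma 4.1. This is (M). □

For example, here are an adjacency matrix and the weights of its arcs:

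$$
\begin{pmatrix}1&1&0\\1&1&1\\0&1&1\end{pmatrix},\qquad
\begin{pmatrix}12&7&-\\7&6&7\\-&7&12\end{pmatrix}.
$$

The two corner arcs are scanned first and the central arc last. Ties may be broken in any way.

We turn to the lexicographic form of the theorem, for which no further argument about cycles is needed. Call a source $v$ *nested* if the sets $N(l)$, $l\in N(v)$, form a chain under inclusion. These are the nest points of [8].

**Lemma 4.3.** *A bipartite graph with a Monge sequence and at least one source has a nested source.*

**Proof.** We use induction on the number of destinations. If there are no arcs, every source is nested. Otherwise let $(i,j)$ be the first arc of the sequence. By (M),

$$
N(j)\subseteq N(l)\quad\text{for every } l\in N(i). \tag{2}
$$

By induction $G-j$ has a nested source $v$. If $v\notin N(j)$, then $v$ is nested in $G$. If $v\in N(j)$, then (2) gives $N(i)\subseteq N(v)$, so the sets $N(l)$ with $l\in N(i)\setminus\{j\}$ form a chain. By (2), $N(j)$ can be added at the bottom of this chain, and so $i$ is nested in $G$. □

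The remaining step is the standard passage from an elimination order to a $\Gamma$-free order (compare [3, 10, 13]).

**Theorem 4.4.** *If $G$ has a feasibility sequence, then its sources and destinations can be numbered so that its adjacency matrix is $\Gamma$-free. Every permutation which is lexicographic for this numbering is a feasibility sequence.*

**Proof.** By Proposition 3.1 and repeated use of Lemma 4.3, number the sources $1,\dots,n$ so that each source $i$ is nested once the sources before it are deleted. Number the destinations by nondecreasing value of $\beta(j)=\sum_{i\in N(j)}2^i$.

Suppose that rows $i<k$ and columns $j<l$ form $\Gamma$. The sets $N(j)\cap\{i,\dots,n\}$ and $N(l)\cap\{i,\dots,n\}$ are comparable, and $k$ lies only in the first. Hence the sources $i,\dots,n$ contribute at least $2^k$ more to $\beta(j)$ than to $\beta(l)$. The earlier sources contribute less than $2^i$ to $\beta(l)$. Thus $\beta(j)>\beta(l)$, a contradiction.

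Finally, if $(i,j)$ precedes $(i,l)$ and $(k,j)$ in a lexicographic permutation, then $j<l$ and $i<k$. As the matrix is $\Gamma$-free, $(k,l)\in E$. So (M) holds, and Proposition 3.1 applies. □

The last paragraph of this proof applies to any $\Gamma$-free numbering. Together with Theorem 4.2, we therefore recover the result which [1] takes as its starting point.

**Corollary 4.5** [3, 10, 13, 14]. *A $(0,1)$ matrix is totally balanced if and only if some permutation of its rows and columns makes it $\Gamma$-free.*

## 5. Nonbipartite problems

Let $D$ be a finite directed graph without arc capacities. A real function $d$ on its vertices is *feasible* if some nonnegative flow has net outflow $d_v$ at every vertex $v$. An ordered pair $(u,v)$ of distinct vertices is *connected* if there is a directed path from $u$ to $v$. The greedy algorithm now scans a permutation of the connected pairs. If $d_u>0>d_v$ when $(u,v)$ is scanned, it sends $\min\{d_u,-d_v\}$ along such a path and updates $d$. As in [1], the permutation is a *feasibility supersequence* if every feasible $d$ is reduced to zero.

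Write $u\prec v$ if $(u,v)$ is connected and $(v,u)$ is not. Let $B(D)$ be the bipartite graph with a source $v'$ and a destination $v''$ for each vertex $v$, and with an arc $(u',v'')$ whenever $u\prec v$.

**Theorem 5.1.** *$D$ has a feasibility supersequence if and only if $B(D)$ is chordal bipartite.*

**Proof.** Suppose that $B(D)$ is chordal bipartite. List first the pairs lying within a strong component, and then the other connected pairs in the order of a feasibility sequence of $B(D)$. Start with a feasible $d$. A shipment within a strong component preserves feasibility, since it can be sent back.

After the first part of the list, no strong component contains both a remaining supply and a remaining demand. Decomposing a flow for the remaining $d$ into paths and cycles therefore solves the transportation problem on $B(D)$ with supplies $\max\{d_v,0\}$ and demands $\max\{-d_v,0\}$. On the rest of the list the two greedy algorithms coincide, so $d$ is reduced to zero.

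Conversely, let $Z$ be a hole in $B(D)$, and put $X=\{u: u'\in Z\}$ and $Y=\{v: v''\in Z\}$. Suppose that some $u\in X$ and $v\in Y$ lie in the same strong component, possibly with $u=v$. Let $p',q'$ be the neighbors of $v''$ on $Z$, and let $s'',t''$ be those of $u'$. Then $p,q\prec s,t$, which gives a cycle of length four on vertices of $Z$. This is impossible in a hole.

Hence $X$ and $Y$ are disjoint, and a pair in $X\times Y$ is connected exactly when it corresponds to an arc of $Z$. Every feasible problem on $Z$ thus gives a feasible $d$ on which the two greedy algorithms coincide. A feasibility supersequence of $D$ would then restrict to a feasibility sequence of $Z$, contrary to Theorem 4.2. □

If $D$ is acyclic and transitively closed, then $B(D)$ and $D$ have the same adjacency matrix, and we obtain [1, Theorem 5.9]. Contracting the strong components of $D$ only identifies vertices of $B(D)$ which have the same neighbors. This neither creates nor destroys the existence of a hole, which gives [1, Corollary 5.8].

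## 6. Concluding remarks

The hard direction of the characterization has been reduced to Lemma 4.1. The weights depend only on the graph, and each can be found independently of the others by one graph search. The proof therefore yields a polynomial algorithm, but not the fastest one. The bound $O(\min(e\log e,mn))$ of [1], for a connected $m\times n$ problem with $e$ arcs, comes from the doubly lexical ordering algorithms of [15, 17], and these remain preferable for computation.

We close with two questions:

(1) Is there an equally simple weight on the vertices which produces a $\Gamma$-free ordering by sorting, without Lemma 4.3?

(2) When a matrix of general costs has a Monge sequence, can one be obtained by sorting with respect to an explicit weight?
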